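# Sharp Dimension Dependence for KL Divergence Estimation with Random ReLU Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural estimators of the Kullback–Leibler (KL) divergence are meant for high-dimensional data. Foss and Lamperski bound the error of an estimator with $m$ random ReLU neurons and $T$ samples by $O(m^{-1/2}+T^{-1/3})$, and leave open how the constants depend on smoothness and on the dimension $n$. At fixed divergence, their constants grow exponentially with $n$. In this paper, we determine the joint dependence of the bias on dimension and width. For normalized smoothness $N$ and radius $1\le R\le\sqrt n$, with $RN/\sqrt n$ bounded, the worst-case bias of their model has order
$$\frac{R^4N^2}{m\,[k(k+n)]^{3/2}},\qquad k=\max\Big\{j:\tbinom{n+j}{j}\le m\Big\}.$$
The upper and lower bounds match up to absolute constants for $Cn^3\le m\le e^{2^n}$. A different distribution for the hidden biases gains a factor of $\sqrt n$. Below exponential width, training the hidden biases gains no more. We also give an algorithm whose sampling error has no exponential dependence on $n$.

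## 1 Introduction

The Donsker–Varadhan formula expresses the KL divergence as a maximum over functions, and MINE [1] takes this maximum over a neural network. Foss and Lamperski [2] freeze a random hidden layer, which makes the problem convex, and state an explicit error bound. Their smoothness bound enters through a factor that decays faster than exponentially in the dimension. Their Remark 2 raises the question of how smoothness and dimension trade off. This paper quantifies the trade-off, with matching lower bounds.

**Related Work.** In fixed dimension, Liu, Mao and Xu [3] show that $m$ independent ReLU neurons approximate smooth functions in $L^2$ at the rate $(m/\log m)^{-1/2-3/(2n)}$. See also [4, 5]. Lower bounds in terms of the separation of the neurons are known on the sphere [6] and on Euclidean domains [7]. These results do not determine the dependence on $n$.

In high dimension, [8, 9] compute the approximation error at polynomial widths, up to an additive term that is small relative to the target. For a nearly quadratic target and large width, that term is the entire error. The lower bounds in [10, 11] use targets that are hard to approximate by polynomials. Deterministic equivalents [12] suggest an error of the form (spectral tail)$/m$, under concentration hypotheses on the eigenfunctions. We know of no earlier two-sided bound for random ReLU features and smooth targets that is uniform in dimension and width.

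Several of our tools are borrowed. The upper bound treats random features as a quadrature rule [4] and uses least-squares control variates [13, 14]. The lower bounds use ridge polynomials on the ball [15] and the near-orthogonality of the high-degree parts of neurons, an idea found in [6, 8].

**Contribution.** The main contribution is the order of the bias of the model in [2], uniformly in dimension and width (Theorem 1). The upper bound allows arbitrary base measures. The lower bound holds for a fixed pair of distributions and every training procedure.

As a secondary contribution, we show that the exponent in the sampling constants of [2] can be divided by $n$, and that the resulting exponent has the optimal order (Theorem 2).

## 2 Error Bounds that are Uniform in the Dimension

**Notation:** The symbols $c,C,c_0,C_0$ denote positive absolute constants, and $c,C$ may change between lines. We write $\asymp$ for equality up to such constants. The Euclidean norm is $|\cdot|$, the ball of radius $R$ is $\mathcal B_R$, and the uniform distribution on it is $\mathbb U$. The ReLU is $\sigma(t)=\max\{0,t\}$.

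### 2.1 Background: The Model and its Constants

Let $\hat g(\omega)=\int e^{-2\pi i\omega^\top x}g(x)dx$ and
$$\|g\|_{F^{n+3}}=\operatorname{ess\,sup}_\omega|\hat g(\omega)|\big(1+|2\pi\omega|^{n+3}\big).$$
We use the assumptions of [2]. Our range of radii runs from unit-length data to data with unit-size coordinates.

**Assumption 1.** We have $n\ge2$ and $1\le R\le\sqrt n$, and $\mathbb P,\mathbb Q$ are supported in $\mathcal B_R$.

**Assumption 2.** We have $\log(d\mathbb P/d\mathbb Q)=g-\xi$, where $\xi$ is a constant and $g:\mathbb R^n\to\mathbb R$ is continuous with $\|g\|_{F^{n+3}}\le\rho$.

With $A_{n-1}$ the area of the sphere $\mathbb S^{n-1}$, set
$$N=\frac{2A_{n-1}}{(2\pi)^n}\rho,\qquad B=\frac{RN}{\sqrt n},\qquad C_\Theta=\Big(2R+4+3\sqrt n+\frac4R\Big)N .$$
The model is
$$\psi_\theta(x)=\theta^\top\phi(x)=\sum_{i=1}^mc_i\,\sigma(w_i^\top x+b_i),\qquad \theta\in\Theta=[-C_\Theta/m,\,C_\Theta/m]^m .$$
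The $w_i$ are uniform on $\mathbb S^{n-1}$, the $b_i/R$ have a density $p$ on $[-1,1]$, and all are independent. In [2], $p=1/2$.

The error measured in [2] is the Donsker–Varadhan gap. With $\Phi(t)=e^t-1-t$, it is
$$\mathcal G(\psi)=D_{KL}(\mathbb P\|\mathbb Q)-\mathbb E_{\mathbb P}\psi+\log\mathbb E_{\mathbb Q}e^\psi=\min_{z\in\mathbb R}\mathbb E_{\mathbb P}\Phi(\psi-g+z).\tag{1}$$
We call $\min_{\theta\in\Theta}\mathcal G(\psi_\theta)$ the *bias of the model*. Since $RC_\Theta\ge3nB$, the optimized bound in Theorem 1 of [2] is at least
$$42\,n^{3/2}B\,m^{-1/2}+nB\,e^{28nB}\,T^{-1/3}.\tag{2}$$

The following result identifies $B$ as the natural scale of the problem. It is proved in Appendix B.1.

**Proposition 1.** *Let $n\ge2$ and $1\le R\le\sqrt n$.*

*(a) Under Assumptions 1 and 2, $|g-\xi|\le B$ on $\mathcal B_R$, and $D_{KL}(\mathbb P\|\mathbb Q)\le B^2/8$.*

*(b) Some $g_0$ with $\|g_0\|_{F^{n+3}}\le\rho$ has $|\Delta g_0|\ge N/100$ on $\mathcal B_R$.*

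*(c) Some $g_1$ with $\|g_1\|_{F^{n+3}}\le\rho$ has oscillation at least $B/200$ on $\mathcal B_R$.*

So if $\rho$ and $R$ are fixed and $n\to\infty$, the divergence vanishes along with the constants. If instead the divergence stays bounded below, then (2) is exponential in $n$.

### 2.2 Algorithm

We say that $p$ has *gain* $\gamma\ge1$ if
$$p(t)\ge\max\Big\{\frac14,\ \frac{\gamma}{8(1+nt^2)}\Big\}\quad\text{on }[-1,1].$$
The uniform density has gain $1$. The density
$$p_\star(t)=\frac14+\frac{\sqrt n}{4\arctan(\sqrt n)\,(1+nt^2)}$$
has gain $\sqrt n$. It puts a constant fraction of the kinks at the scale $R/\sqrt n$ of $w^\top x$.

Set $M=(5R+4)N\le C_\Theta$ and $\Theta'=[-M/m,M/m]^m\subset\Theta$. Let $\tilde\phi(x)=\phi(x)-\phi(0)$, and let $(x_t,y_t)$ be independent samples from $\mathbb P\otimes\mathbb Q$. Starting from zero, iterate
$$\begin{aligned}
s_t&=\exp\big(\min\{\theta_t^\top\tilde\phi(y_t)+z_t,\,B\}\big),\\
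\theta_{t+1}&=\operatorname{proj}_{\Theta'}\Big(\theta_t+\frac{M\sqrt n}{e^BRm\sqrt T}\big(\tilde\phi(x_t)-s_t\tilde\phi(y_t)\big)\Big),\\
z_{t+1}&=\operatorname{proj}_{[-B,B]}\Big(z_t+\frac{B}{e^B\sqrt T}(1-s_t)\Big).
\end{aligned}\tag{3}$$
Let $(\bar\theta,\bar z)$ be the average of the first $T$ iterates, and let $\hat\psi$ be $\bar\theta^\top\tilde\phi+\bar z$ clipped to $[-B,B]$. The estimate $\hat D$ is the average of $\hat\psi(x)+1-e^{\hat\psi(y)}$ over $T$ further samples. Each step costs $O(mn)$ operations, as in [2].

### 2.3 A Two-Sided Approximation Result

Define
$$k=\max\Big\{j:\tbinom{n+j}{j}\le m\Big\},\qquad \Lambda=k(k+n),\qquad \mathcal E=\frac{R^4N^2}{m\,\Lambda^{3/2}},$$
and let $\gamma_p=\min\{2\|p\|_\infty,\sqrt n\}$. The next proposition is proved in Appendices B.2 and B.3.

**Proposition 2.** *Let $n\ge2$, $1\le R\le\sqrt n$, $m\ge C_0n^3$ and $\|g\|_{F^{n+3}}\le\rho$. Each statement holds with probability at least $0.95$ over the neurons.*

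*(a) Let $p$ have gain $\gamma$, and fix a probability measure $\mathbb P$ on $\mathcal B_R$. For some $\theta\in\Theta'$, the error $f=\theta^\top\tilde\phi-g+g(0)$ satisfies*
$$\sup_{\mathcal B_R}|f|\le CB,\qquad \mathbb E_{\mathbb P}f^2\le C(\log m)^{3/n}\,\mathcal E/\gamma .$$

*(b) Let $p\le n$, and let $|\Delta g|\ge N/100$ on $\mathcal B_R$. Then $\operatorname{Var}_{\mathbb U}(\psi_\theta-g)\ge c\,\mathcal E/\gamma_p$ for all $\theta\in\Theta$.*

*(c) If also $m\le e^{c_0n}$, then (b) holds for all $\theta\in\mathbb R^m$. With $\sqrt n$ in place of $\gamma_p$, it holds simultaneously for all $b_1,\dots,b_m\in\mathbb R$.*

### 2.4 Main Result: Matching Error Bounds

Both theorems below are proved in Appendix C.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $m\ge C_0n^3$. Each statement holds with probability at least $0.9$ over the neurons.*

*(a) If $p$ has gain $\gamma$, then*
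$$\min_{\theta\in\Theta}\mathcal G(\psi_\theta)\le Ce^{CB}(\log m)^{3/n}\,\mathcal E/\gamma .$$

*(b) If $p\le n$, $\mathbb Q\ge\frac12\mathbb U$, and $|\Delta g|\ge N/100$ on $\mathcal B_R$, then*
$$\min_{\theta\in\Theta}\mathcal G(\psi_\theta)\ge c\,e^{-CB}\,\mathcal E/\gamma_p .$$

*(c) If also $m\le e^{c_0n}$, then the infimum of $\mathcal G(\psi_\theta)$ over $\theta\in\Theta$ and all $b_1,\dots,b_m\in\mathbb R$ is at least $c\,e^{-CB}\mathcal E/\sqrt n$.*

By Proposition 1(b), the pair $\mathbb Q=\mathbb U$, $d\mathbb P\propto e^{g_0}d\mathbb U$ meets the conditions of (b). Also, $(\log m)^{3/n}\le8$ when $m\le e^{2^n}$. So in this range, for bounded $B$, the worst-case bias has order $\mathcal E$ for the model of [2], and order $\mathcal E/\sqrt n$ when $p=p_\star$. The iterates in [2] stay in $\Theta$, so (b) applies to that algorithm for every sample size and every choice of step sizes.

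**Theorem 2.** *(a) In the setting of Theorem 1(a), with probability at least $0.9$ over the neurons, algorithm (3) satisfies*
$$\mathbb E\big[\,|\hat D-D_{KL}(\mathbb P\|\mathbb Q)|\;\big|\;w,b\,\big]\le Ce^{CB}(\log m)^{3/n}\frac{\mathcal E}{\gamma}+\frac{CRBe^B}{\sqrt T}.$$

*(b) Let $B\ge C$. Every estimator based on $T$ samples has expected error at least $c\min\{1,e^{cB}T^{-1/2}\}$ on some pair satisfying Assumptions 1 and 2.*

**Remark 1.** Standard binomial estimates give
$$k\asymp\frac{\log m}{\log(en/\log m)}\quad(m\le e^n),\qquad k\asymp nm^{1/n}\quad(m\ge e^n).\tag{4}$$
Hence $\mathcal E$ passes through the following regimes.

| Width | Order of $\mathcal E/(R^4N^2)$ |
|---|---|
| $m=n^a$, with $a>3$ fixed | $n^{-3/2}m^{-1}$ |
| $C_0n^3\le m\le e^n$ | $n^{-3/2}m^{-1}\big(\log(en/\log m)/\log m\big)^{3/2}$ |
| $m\ge e^n$ | $n^{-3}m^{-1-3/n}$ |

For $R=B=1$ and $p=p_\star$, Theorem 2 gives an error of $O\big((nm)^{-1}+T^{-1/2}\big)$ with an absolute constant. The bound (2) is then at least $n^{3/2}m^{-1/2}+e^{28n}T^{-1/3}$.

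**Remark 2.** The condition $m\ge C_0n^3$ costs little in comparison with [2]. For $m\le n^3$, the bound (2) exceeds $B$, and so exceeds the divergence itself.

## 3 Conclusion

We determined how the bias of the random feature KL estimator depends jointly on dimension and width. Uniformly drawn hidden biases lose a factor of $\sqrt n$, and the exponential dependence on dimension in the earlier sampling bound can be removed.

Some gaps remain. We have not matched the constants in the exponents of $B$, the factor $R$ in Theorem 2, or the factor $(\log m)^{3/n}$ at doubly exponential widths. The lower bounds in Theorem 1 concern networks with coefficients in $\Theta$, and are not claimed for arbitrary estimators.

## A Background Results

We use the matrix Chernoff bound [16] in the following form. Take $m$ i.i.d. positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $L$. Their average lies between $I/2$ and $2I$, except with probability $2de^{-cm/L}$. In particular, for $m\ge C_0n^3$, the matrix $W$ with rows $w_i^\top$ satisfies
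$$\|W\|^2\le2m/n\tag{5}$$
with probability at least $0.99$.

For an integer $K\ge1$, write
$$D_K=\tbinom{n+K}{K},\qquad \Lambda_K=K(K+n),\qquad \eta=\Lambda_K^{-1/2}\le n^{-1/2}.$$

### A.1 Choosing the Degree

**Lemma 1.** *For each $a\ge1$ there is a constant $C_a$ such that the following hold for $m\ge C_an^3$.*

*(i) Some $K\le C_ak$ satisfies $D_K\ge an^3m$.*

*(ii) Some $K\ge1$ satisfies $an(n+\log m)D_K\le m$ and $k\le C_a(\log m)^{1/n}K$.*

*Proof.* The ratio $D_{2K}/D_K=\prod_{i=1}^n\frac{2K+i}{K+i}$ increases with $K$. Therefore
$$D_{2K}/D_K\ge(n+2)/2\ge\max\{2,\sqrt n\}.\tag{6}$$
Since $D_{k+1}>m$, a bounded number of doublings of $k+1$ proves (i).

For (ii), take the largest $K$ satisfying the first inequality. It exists because $K=1$ qualifies. Then
$$D_k\le m<an(n+\log m)D_{2K}.$$
If $2K<n$, then $D_{2K}\le4^n$, so $\log m\le C_an$ and $D_k/D_{2K}\le C_an^2$. Now (6) gives $k\le C_aK$. If $n\le2K\le k$, then $D_k/D_{2K}\ge(k/4K)^n$, and we take $n$-th roots. The case $k<2K$ is immediate. ∎

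### A.2 Polynomial Approximation of One Neuron

Let $q_d(t)\propto(1-t^2)^{(d-3)/2}$ be the density of one coordinate on $\mathbb S^{d-1}$. It satisfies $q_d(0)\asymp\sqrt d$. Let $e_j$ be its orthonormal polynomials. Two applications of the Gegenbauer equation give
$$\big((1-t^2)^2q_d\,e_j''\big)''=\mu_j\,q_d\,e_j,\qquad \mu_j=j(j-1)(j+d-2)(j+d-1).\tag{7}$$
The polynomials $e_j''$, $j\ge2$, form a complete orthogonal system for the weight $(1-t^2)^2q_d$, with squared norms $\mu_j$. So if $f'$ is Lipschitz,
$$[f]^2:=\int(1-t^2)^2(f'')^2q_d\,dt=\sum_j\mu_j\langle f,e_j\rangle^2 .\tag{8}$$
For $d\in\{n,n+2\}$, we have $\mu_j\le\eta^{-4}$ when $j\le K$, and $\mu_j\ge\eta^{-4}$ when $j>K$.

**Lemma 2.** *(i) Let $0\le s\le1$ and $t\sim q_n$. The squared $L^2(q_n)$ distance from $\sigma(st+b)$ to polynomials of degree at most $K$ is at most $\eta^2\Pr(|st+b|\le\eta)$.*

*(ii) Let $\tau(b)$ be the corresponding squared distance for $\sigma(t+b)$ in $L^2(q_{n+2})$. For $|b|<1$,*
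$$\tau(b)\ge c\,\eta^3q_{n+2}(b)(1-|b|)^9e^{-7\sqrt n|b|}.$$

*Proof.* Let $\sigma_h$ be the moving average of $\sigma$ over $[-h,h]$. Set $f=\sigma(st+b)$, $f_h=\sigma_h(st+b)$ and $P_h=\Pr(|st+b|\le h)$. For either weight,
$$\|f-f_h\|\le\tfrac h4\sqrt{P_h},\qquad [f_h]\le\tfrac1{2h}\sqrt{P_h}.$$
By (8), the distance in (i) is at most $\|f-f_h\|+\eta^2[f_h]$. Taking $h=\eta$ proves (i).

For (ii), take $s=1$ and put
$$q=q_{n+2},\qquad u=1-|b|,\qquad h=\eta u/2,\qquad H=e^{1+\sqrt n|b|}.$$
On $I=[-b-h,-b+h]$ we have $1-t^2\ge u/2$ and $|(\log q)'|\le2n(|b|+\eta)/u$. Thus $q/q(b)\in[H^{-1},H]$ on $I$.

Let $S$ be the best polynomial approximation to $f$. By (8),
$$[S]\le[f_h]+\eta^{-2}\|f-f_h\|\le\sqrt{P_h}/h .$$
Since $P_h\le2hHq(b)$, this gives $\int_I(S'')^2dt\le8H^2/(u^2h)$.

Let $I'$ be the interval with center $-b$ and half-length $\delta=hu^2/(40H)^2$. By Taylor's formula, $S$ is within $4\delta^2H/(u\sqrt h)=\delta^{3/2}/10$ of an affine function in $L^2(I',dt)$. The distance from $f$ to the affine functions in this space is $\delta^{3/2}/\sqrt{24}\ge\delta^{3/2}/5$. Hence $\tau(b)\ge q(b)H^{-1}\delta^3/100$, which is the claim. ∎

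### A.3 Ridge Polynomials on the Ball

Here $R=1$, inner products are in $L^2(\mathbb U)$, and $\sigma_{w,b}(x)=\sigma(w^\top x+b)$. The measure $\mathbb U$ is the law of the first $n$ coordinates on $\mathbb S^{n+1}$. So $w^\top x$ has density $q=q_{n+2}$, and we use the polynomials $e_j$ for this weight.

Let $V_j$ be the space of polynomials of degree $j$ orthogonal to all lower degrees. Let $\Pi$ be the projection onto $\bigoplus_{j>K}V_j$. Conditioning on $w^\top x$ does not raise the degree of a polynomial, so $e_j(w^\top x)\in V_j$. It follows that $\|\Pi\sigma_{w,b}\|^2=\tau(b)$. The addition formula on $\mathbb S^{n+1}$ gives
$$\langle e_j(w^\top\cdot),e_j(v^\top\cdot)\rangle=\frac{C_j^{n/2}(w^\top v)}{C_j^{n/2}(1)},\qquad C_j^{n/2}(1)=\tbinom{n+j-1}{j},\tag{9}$$
where $C_j^{n/2}$ is the Gegenbauer polynomial.

**Lemma 3.** *Let $w$ be uniform, and let $b\in[-1,1]$ be independent of $w$ with density at most $n$. For all $f\in L^2(\mathbb U)$,*
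$$\mathbb E\langle f,\Pi\sigma_{w,b}\rangle^2\le\chi\|f\|^2,\qquad \chi=C\sqrt n\,\eta^3/D_K .$$

*Proof.* Let $Z_j$ be the reproducing kernel of the degree-$j$ harmonics on $\mathbb S^{n-1}$. The Poisson kernel identity
$$\sum_jZ_j(t)z^j=(1-z^2)(1-2tz+z^2)^{-n/2}$$
shows that $C_j^{n/2}=Z_j+Z_{j-2}+\cdots$. This is the kernel of an orthogonal projection. Let $f_j$ be the component of $f$ in $V_j$, and let $y_j(w)=\langle f,e_j(w^\top\cdot)\rangle$. Then (9) gives
$$\mathbb E\,y_j^2\le\|f_j\|^2\Big/\tbinom{n+j-1}{j}.$$

By (7) and integration by parts, the $j$-th coefficient of $\sigma(t+b)$ is $\mu_j^{-1}(1-b^2)^2q(b)e_j''(-b)$ for $j\ge2$. Orthogonality of the $e_j''$ now yields
$$\mathbb E_w\int_{-1}^1\langle f,\Pi\sigma_{w,b}\rangle^2db\le\|q\|_\infty\sum_{j>K}\frac{\mathbb E\,y_j^2}{\mu_j}\le\frac{C\sqrt n\,\eta^4\|f\|^2}{\binom{n+K}{K+1}} .$$
Finally, $\binom{n+K}{K+1}=nD_K/(K+1)\ge n\eta D_K/2$, and the density of $b$ is at most $n$. ∎

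## B Smoothness and Approximation in High Dimension

### B.1 An Integral Representation and Proof of Proposition 1

In polar coordinates, $\|g\|_{F^{n+3}}\le\rho$ is equivalent to
$$g(x)=\frac N2\,\mathbb E_w\int_0^\infty a(s,w)\,e^{isw^\top x}\frac{s^{n-1}}{1+s^{n+3}}\,ds,\qquad |a|\le1 .\tag{10}$$
For $j=1,2$, we have $\int_0^\infty\frac{s^{n-1+j}}{1+s^{n+3}}ds\le\frac1{n+j}+\frac1{3-j}$. Taking real parts in (10) therefore gives
$$g(x)=\mathbb E_w\,g_w(w^\top x),\qquad |g_w'|\le N/2,\qquad |g_w''|\le5N/8 .$$

*Proof of (a).* Since $\mathbb E|w^\top v|\le|v|/\sqrt n$, we get $|\nabla g|\le N/(2\sqrt n)$. So $g$ oscillates by at most $B$ on $\mathcal B_R$. Because $\mathbb E_{\mathbb Q}e^{g-\xi}=1$, it follows that $|g-\xi|\le B$. With $d\mathbb Q_t\propto e^{tg}d\mathbb Q$,
$$D_{KL}(\mathbb P\|\mathbb Q)=\int_0^1t\operatorname{Var}_{\mathbb Q_t}(g)\,dt\le B^2/8 .$$

*Proof of (b).* Take $a=\mathbf 1\{1\le s\le5/4\}$. For these $s$ and $x\in\mathcal B_R$, we have $\mathbb E\cos(sw^\top x)\ge1-s^2|x|^2/(2n)\ge7/32$. Hence
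$$-\Delta g_0\ge\frac N2\cdot\frac7{32}\int_1^{5/4}\frac{ds}{2s^2}\ge\frac N{100}.$$

*Proof of (c).* Fix a unit vector $v$ and take $a=-i\operatorname{sign}(w^\top v)\mathbf 1\{1\le s\le2\}$. Then $g_1(0)=0$. We use $\sin y\ge y-y^2/2$ for $y\ge0$, and $\mathbb E|w^\top v|\ge(3n)^{-1/2}$. These give
$$g_1(Rv/4)\ge\frac N2\int_1^2\frac{0.3\,sR}{4\sqrt n}\cdot\frac{ds}{2s^4}\ge\frac B{200}.\qquad∎$$

We also need a ReLU representation with no linear term. The symmetrization below follows [2]. For $|t|\le R$,
$$g_w(t)=g_w(-R)+g_w'(-R)(t+R)+\int_{-R}^Rg_w''(-b)\sigma(t+b)\,db .$$
Let $\beta(w)$ be the odd part of $w\mapsto g_w'(-R)$, and let $b$ be uniform on $[-R,R]$. The symmetry $(w,b)\mapsto(-w,-b)$ gives $\mathbb E[2\beta(w)\sigma(w^\top x+b)]=\mathbb E[g_w'(-R)\,w^\top x]$. So $\ell=2Rg_w''(-b)+2\beta(w)$ satisfies
$$g(x)=\text{const}+\mathbb E[\ell(w,b)\sigma(w^\top x+b)]\ \text{ on }\mathcal B_R,\qquad |\ell|\le M/4.\tag{11}$$

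**Rescaling.** From here through Appendix C.1, we work on the unit ball. We replace $g(x),b_i,c_i,\ell$ by $g(Rx),b_i/R,Rc_i,R\ell$. Put $A=R^2N\le nB$. Then:

- $|\ell|\le\bar\ell:=RM/4\le9A/4$.
- $\Theta'$ is the box $|c_i|\le4\bar\ell/m$.
- On $\Theta$, $|c_i|\le13\sqrt nRN/m\le13\sqrt nA/m$.

### B.2 Proof of Proposition 2(a)

Take $K$ from Lemma 1(ii), with $a$ a large absolute constant. Let $\nu$ be the uniform distribution on $\mathbb S^{n-1}\times[-1,1]$. Put $F_x(w,b)=\sigma(w^\top x+b)-\sigma(b)$, so that $g(x)-g(0)=\int\ell F_x\,d\nu$. Let $\omega=1/(2p(b))$ be the importance weight. It satisfies $\omega\le\min\{2,\,4(1+nb^2)/\gamma\}$.

**Step 1: control variates.** Split $[-1,1]$ into $J=2\lceil1/\eta\rceil$ equal intervals. Let $V$ be the tensor product of two spaces: polynomials of degree at most $K$ in $w$, and functions of $b$ that are affine on each interval. Let $\varphi$ be the vector of an $L^2(\nu)$-orthonormal basis of $V$. The reproducing kernels of the two factors give
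$$|\varphi|^2\le2\tbinom{n+K-1}{K}\cdot4J\le32nD_K=:D,\qquad \frac mD\ge\frac a{32}(n+\log m).$$

Let $r_x$ be the component of $F_x$ orthogonal to $V$, and let $\Pi_w,\Pi_b$ be the projections for the two factors. Since $\sigma(b)\in V$,
$$r_x=(I-\Pi_w)\sigma(w^\top x+b)+\Pi_w(I-\Pi_b)\sigma(w^\top x+b).$$
For fixed $b$, Lemma 2(i) bounds the mean square of the first term by $\eta^2\Pr(|w^\top x+b|\le\eta)$. In the second term, $\Pi_w$ is a contraction. For fixed $w$, the function $(I-\Pi_b)\sigma(w^\top x+b)$ vanishes unless $|w^\top x+b|\le\eta$, and its square has $b$-integral at most $\eta^3$.

On the set $|w^\top x+b|\le\eta$, we have $1+nb^2\le3+2n(w^\top x)^2$. The right side has mean at most $5$. Therefore
$$\int\omega\,r_x^2\,d\nu\le C\eta^3/\gamma\qquad\text{for all }|x|\le1.\tag{12}$$

**Step 2: the network.** Let $E_1$ be the average over the first $\lceil m/2\rceil$ neurons, with each term multiplied by $\omega$. Define $E_2$ in the same way for the remaining neurons. Both are unbiased for integration against $\nu$. Set
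$$z=\int\ell\varphi\,d\nu-E_1[\ell\varphi],\qquad \Gamma=E_2[\varphi\varphi^\top],\qquad u=\varphi^\top\Gamma^{-1}z .$$
By matrix Chernoff, the event $\mathcal A=\{I/2\preceq\Gamma\preceq2I\}$ has probability at least $0.99$. On $\mathcal A$, define the network by
$$\theta^\top\tilde\phi(x)=E_1[\ell F_x]+E_2[uF_x].$$

The first group of coefficients is bounded by $4\bar\ell/m$. Now condition on the second group of neurons. Each value $u(w_j,b_j)$ is an average of independent centered terms of size at most $CD\bar\ell$ and variance at most $CD\bar\ell^2$. By Bernstein's inequality, all these values are at most $\bar\ell/2$ in magnitude, except with probability $2me^{-cm/D}\le0.01$. In that case $\theta\in\Theta'$.

**Step 3: mean square error.** The rule $F\mapsto E_1[\ell F]+E_2[uF]$ equals $\int\ell F\,d\nu$ for all $F\in V$. So the error is
$$f(x)=\Big(E_1[\ell r_x]-\int\ell r_x\,d\nu\Big)+z^\top\Gamma^{-1}E_2[\varphi r_x].$$
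By (12), the first term has mean square at most $C\bar\ell^2\eta^3/(\gamma m)$. The vector $z$ is independent of the second group, and $\mathbb Ezz^\top\preceq(4\bar\ell^2/m)I$. Since $r_x\perp V$, we have $\mathbb E|E_2[\varphi r_x]|^2\le C(D/m)\eta^3/\gamma$. Therefore
$$\mathbb E[f(x)^2\mathbf 1_{\mathcal A}]\le\frac{CA^2\eta^3}{\gamma m}\le C(\log m)^{3/n}\frac{\mathcal E}{\gamma}.\tag{13}$$

**Step 4: uniform error.** Symmetrization and the contraction inequality for Rademacher averages give
$$\mathbb E\sup_x\Big|E_1[\ell F_x]-\int\ell F_x\,d\nu\Big|\le C\bar\ell/\sqrt m\le CB .$$
Next, $|F_x|\le|w^\top x|$, and $w^\top x\in V$. On $\mathcal A$, the Cauchy–Schwarz inequality gives
$$|E_2[uF_x]|\le\big(z^\top\Gamma^{-1}z\big)^{1/2}\big(E_2[(w^\top x)^2]\big)^{1/2}\le2|z|/\sqrt n .$$
Since $\mathbb E|z|^2\le4\bar\ell^2D/m\le C\bar\ell^2/n$, the right side has mean at most $C\bar\ell/n\le CB$.

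Integrate (13) against $\mathbb P$. Applying Markov's inequality to the result and to the last two bounds completes the proof. ∎

### B.3 Proof of Proposition 2(b) and (c)

Let $\varepsilon>0$ be a small absolute constant, chosen below. Until then, the constants $C$ do not depend on $\varepsilon$. Take $K$ from Lemma 1(i), so that $D_K\ge\varepsilon^{-2}n^3m$. Write $\sigma_i=\sigma_{w_i,b_i}$ and
$$Y=m\gamma_p\eta^{-3}.$$
Since $1\le\gamma_p\le\sqrt n$, we have
$$n^4\le Y,\qquad \chi Y\le C\varepsilon^2/n^2 .\tag{14}$$

**Step 1: a test function for curvature.** Let $s=1-|x|^2$ and $\zeta=s^5/\mathbb E_{\mathbb U}s^5$. Under $\mathbb U$, the variable $s$ has the $\mathrm{Beta}(1,n/2)$ law, so $\mathbb Es^j\asymp n^{-j}$ for $j\le8$. Also, $\Delta s^5=80|x|^2s^3-10ns^4$. Together with Green's identity, this gives
$$\|\Delta\zeta\|\le Cn^2,\qquad |\langle\Delta\zeta,g\rangle|=|\langle\zeta,\Delta g\rangle|\ge A/100.\tag{15}$$

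The Laplacian of a neuron is surface measure on its hyperplane. So $\lambda(b):=\langle\Delta\zeta,\sigma_{w,b}\rangle$ is the density of $w^\top x$ at $-b$ under $\zeta\,d\mathbb U$. That is,
$$\lambda(b)=q_{n+12}(b)\le Cq_{n+2}(b)(1-|b|)^5 .$$
Lemma 2(ii) and the bound $q_{n+2}(b)\le C\sqrt ne^{-nb^2/4}$ now give
$$\frac{\lambda(b)^2}{\tau(b)}\le C\eta^{-3}\sqrt n\,e^{-nb^2/8},\qquad\text{so}\qquad \mathbb E\sum_i\frac{\lambda(b_i)^2}{\tau(b_i)}\le CY.\tag{16}$$

**Step 2: cancelling the neurons.** Define
$$\alpha(b)=\frac{\lambda(b)}{\tau(b)}\mathbf 1\{\lambda(b)\ge\varepsilon/\sqrt n\},\qquad h=\sum_i\alpha(b_i)\,\Pi\sigma_i .$$
By (16), $\|\alpha\|_\infty\le Cn\eta^{-3}/\varepsilon$. By Lemma 3 and duality, $\|\mathbb E[\alpha(b)\Pi\sigma_{w,b}]\|^2\le\chi\|\alpha\|_\infty^2$. The terms of $h$ are independent, so
$$\mathbb E\|h\|^2\le CY+m^2\chi\|\alpha\|_\infty^2\le CY .$$
The same bound holds for the sum $h_{-j}$ that omits term $j$.

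Since $h_{-j}$ is independent of $\sigma_j$, Lemma 3 and (14) give $\mathbb E|\langle h_{-j},\sigma_j\rangle|\le C\varepsilon/n$. The choice of $\alpha$ gives
$$|\langle\Delta\zeta-h,\sigma_j\rangle|\le\varepsilon/\sqrt n+|\langle h_{-j},\sigma_j\rangle| .$$
Using $|c_j|\le13\sqrt nA/m$, we obtain
$$\mathbb E\sup_{\theta\in\Theta}|\langle\Delta\zeta-h,\psi_\theta\rangle|\le C\varepsilon A .$$
Moreover, (11) and Lemma 3 give
$$\|\Pi g\|\le CA\sqrt\chi,\tag{17}$$
so $\mathbb E|\langle h,g\rangle|\le CA\sqrt{\chi Y}\le C\varepsilon A$.

**Step 3: proof of (b).** Fix $\varepsilon$ small enough. By (14), (15) and Markov's inequality, with probability at least $0.95$ we have both
$$\|\Delta\zeta-h\|^2\le CY\qquad\text{and}\qquad|\langle\Delta\zeta-h,\,g-\psi_\theta\rangle|\ge A/200\ \text{ for all }\theta\in\Theta .$$
The function $\Delta\zeta-h$ is orthogonal to constants. So Cauchy–Schwarz gives $\operatorname{Var}_{\mathbb U}(\psi_\theta-g)\ge cA^2/Y$. Since $K\le Ck$, this is at least $c\,\mathcal E/\gamma_p$.

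**Step 4: proof of (c).** Except with probability $1/m$, all pairs $i\ne j$ satisfy $(w_i^\top w_j)^2\le6\log m/n$. Let $K_0$ be the least even integer with
$$(7\log m/n)^{K_0/2}\le1/(2m).$$
For $c_0$ small, $K_0\le\log m$, and $K_0\le Ck$ by (4). We may therefore enlarge $K$ so that $K_0\le K\le Ck$.

Let $Z\sim q_{n+1}$, so that $\mathbb EZ^{K_0}\le(K_0/n)^{K_0/2}$. Laplace's integral formula and Minkowski's inequality give, for $l\ge K_0$,
$$\frac{|C_l^{n/2}(t)|}{C_l^{n/2}(1)}=\Big|\mathbb E\big(t+i\sqrt{1-t^2}\,Z\big)^l\Big|\le\big(t^2+K_0/n\big)^{K_0/2}.$$
By (9), it follows that $|\langle\Pi\sigma_i,\Pi\sigma_j\rangle|\le\sqrt{\tau(b_i)\tau(b_j)}/(2m)$ for $i\ne j$. Thus, for all coefficients and all hidden biases,
$$\sum_ic_i^2\tau(b_i)\le2\|\Pi\psi_\theta\|^2 .$$

By (16) and Markov's inequality, $\sum_i\lambda(b_i)^2/\tau(b_i)\le CY$ with probability at least $0.99$. If $\gamma_p$ is replaced by $\sqrt n$, the pointwise bound in (16) gives this for all hidden biases. Neurons with $|b_i|\ge1$ are affine, have $\lambda=\tau=0$, and are omitted from the sum.

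Put $v^2=\operatorname{Var}_{\mathbb U}(\psi_\theta-g)$, so that $\|\Pi\psi_\theta\|\le v+\|\Pi g\|$. By (14), (15), (17) and Cauchy–Schwarz,
$$\frac A{100}\le Cn^2v+\Big|\sum_ic_i\lambda(b_i)\Big|\le C\sqrt Y\,\big(v+\|\Pi g\|\big)\le C\sqrt Y\,v+C\varepsilon A .$$
For $\varepsilon$ small, this gives $v^2\ge cA^2/Y$. ∎

## C Proof of the Main Results

### C.1 Proof of Theorem 1

Part (a) follows from (1), Proposition 2(a), and the inequality $\Phi(t)\le e^{|t|}t^2$.

For (b) and (c), we must turn a variance bound into a bound on the gap. Work on the event (5). Fix $\theta\in\Theta$, any hidden biases, and $z\in\mathbb R$. Put $f=\psi_\theta-g+z$. On the unit ball,
$$|\nabla f|\le\|W\||\theta|+|\nabla g|\le20RN=20\sqrt n\,B .$$
The Poincaré inequality on $\mathbb S^{n+1}$ gives $\operatorname{Var}_{\mathbb U}F\le\mathbb E_{\mathbb U}|\nabla F|^2/n$ for Lipschitz $F$.

Let $\Xi=\mathbb E_{\mathbb U}\min\{f^2,1\}$ and $s=\mathbb U(|f|>1)\le\Xi$. If $s>1/2$, then $\operatorname{Var}_{\mathbb U}f\le400B^2\le800B^2\Xi$.

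If $s\le1/2$, let $F=(|f|-1)_+$. This function and its gradient vanish outside a set of measure $s$, so
$$\mathbb E_{\mathbb U}F^2\le2\operatorname{Var}_{\mathbb U}F\le800B^2s .$$
Also $f^2\le2\min\{f^2,1\}+2F^2$. In both cases, therefore, $\operatorname{Var}_{\mathbb U}f\le C(1+B^2)\,\Xi$.

Now $\Phi(t)\ge\frac13\min\{t^2,1\}$, and $\mathbb P\ge\frac12e^{-B}\mathbb U$ by Proposition 1(a). Minimizing over $z$ in (1) gives
$$\mathcal G(\psi_\theta)\ge\frac{c\,e^{-B}}{1+B^2}\operatorname{Var}_{\mathbb U}(\psi_\theta-g).$$
Parts (b) and (c) of Proposition 2 complete the proof. ∎

### C.2 Proof of Theorem 2

We return to the original scale.

*Proof of (a).* Let $\exp_B$ agree with $\exp$ up to $B$, and continue along its tangent line beyond $B$. Define
$$\mathcal J(\psi)=D_{KL}(\mathbb P\|\mathbb Q)-\mathbb E_{\mathbb P}\psi+\mathbb E_{\mathbb Q}\exp_B(\psi)-1 .$$
Let $r=d\mathbb P/d\mathbb Q$. The convex function $t\mapsto\exp_B(t)-rt$ is minimized at $\log r\in[-B,B]$. So $\mathcal J\ge0$, and clipping to $[-B,B]$ does not increase $\mathcal J$. Since $\exp_B\le\exp$, we also have $\mathcal J(\psi)\le\mathbb E_{\mathbb P}\Phi(\psi-\log r)$.

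Take $\theta^\star$ from Proposition 2(a), and let $z^\star=g(0)-\xi\in[-B,B]$. Then
$$\mathcal J(\theta^{\star\top}\tilde\phi+z^\star)\le Ce^{CB}(\log m)^{3/n}\mathcal E/\gamma .$$

Iteration (3) is projected stochastic gradient descent, with unbiased gradients, on the convex function $(\theta,z)\mapsto\mathcal J(\theta^\top\tilde\phi+z)$. On the event (5), $|\tilde\phi(x)|\le|Wx|\le R\sqrt{2m/n}$. The two gradient blocks are therefore bounded by $2e^BR\sqrt{2m/n}$ and $e^B$. Also, $|\theta^\star|\le M/\sqrt m$.

Let $\alpha_\theta,\alpha_z$ be the step sizes in (3). Telescoping the squared distances in each block shows that the averaged iterate exceeds the value at $(\theta^\star,z^\star)$, in expectation, by at most
$$\frac{M^2}{2m\alpha_\theta T}+\frac{4\alpha_\theta e^{2B}R^2m}{n}+\frac{B^2}{2\alpha_zT}+\frac{\alpha_ze^{2B}}2\le\frac{CRBe^B}{\sqrt T}.$$
Given $\hat\psi$, the estimate $\hat D$ has mean $D_{KL}(\mathbb P\|\mathbb Q)-\mathcal J(\hat\psi)$ and standard deviation at most $2Be^B/\sqrt T$. This proves (a).

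*Proof of (b).* We use a rare event, in the spirit of [17]. By Proposition 1(c), there are two points of $\mathcal B_R$ at which $g_1$ differs by at least $B/200$. Scaling $g_1$ shows that a pair of distributions on these points satisfies Assumption 2 whenever its two log ratios differ by at most $B/200$.

Take $\mathbb P=(\frac12,\frac12)$ and $\mathbb Q_j=(a_j,1-a_j)$ for $j=0,1$, where
$$a_0=e^{-B/200}\le\tfrac18,\qquad a_1=(1+\delta)a_0,\qquad \delta=\tfrac12\min\{1,(Ta_0)^{-1/2}\}.$$
Both pairs satisfy the assumptions. Their divergences equal $-\log2-\frac12\log\big(a_j(1-a_j)\big)$, and these differ by at least $\delta/8$. The laws of the two samples have KL divergence at most $Ta_0\delta^2/(1-a_0)\le2/7$. Pinsker's inequality and Le Cam's two-point argument give an expected error of at least $c\delta$ for one of the two pairs. ∎
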